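# Streaming and TCP traffic on a shared link: a short proof and a correction of the second order area expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A link carrying TCP transfers and a small amount of streaming traffic can be modelled by a stable $M/M/1$ queue with service rate $\mu+\varepsilon p(X(t))$, where $p$ is bounded and $(X(t))$ is a stationary environment. Antunes, Fricker, Guillemin and Robert stated a second order expansion in $\varepsilon$ of the mean area under the queue length during a busy period. We give a short derivation of this expansion, with remainder $O(\varepsilon^3)$ and without any Markov or ergodicity assumption on the environment. The second order coefficient is the integral of the autocorrelation of $p(X(t))$ against one explicit kernel. It agrees with the original coefficient when $p$ has constant sign or the environment is reversible. In general the original formula needs one correction term, which we compute and which is nonzero for a three-state Markov environment.

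## 1 Introduction

Streaming flows do not react to congestion, so TCP transfers on the same link share whatever capacity is left to them. With Poisson arrivals and exponential sizes, the number of transfers is then an $M/M/1$ queue with a fluctuating service rate. One would like to know how far this queue is from the queue served at the average rate, which is the Reduced Service Rate (RSR) approximation.

Delcoigne *et al.* [5] studied such a link through stochastic bounds. For small fluctuations, Antunes *et al.* expanded to second order the mean busy period [3] and the mean area under the queue length [2]. They couple the perturbed and unperturbed queues by adding and cancelling departures, and examine the possible positions of the first two modified jumps. For the area, only part of the second order computation appears in [2]. The rest is deferred to a companion text, which we have not consulted. Fricker *et al.* [6] treated the stationary queue in an Ornstein–Uhlenbeck environment by Hilbert space methods.

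In this paper, we obtain the expansion of the area without splitting $p$ by sign and without a case analysis of the extra jumps. We fix the path of the environment and iterate Duhamel's formula. The perturbation of the generator is a multiple of the difference operator $\nabla$. The occupation measure of a busy period is geometric, and hence is a left eigenvector of $\nabla$. This gives both coefficients in closed form, and one exponential bound controls the remainder.

We then compare the result with the coefficients $a_+,a_-,a_\pm$ of [2]. The comparison shows that Theorem 1 of [2] is not true in the full generality in which it is printed: the mixed coefficient $a_\pm$ must be replaced by $a_\pm-\eta$, for an explicit $\eta$. We prove the corrected statement under weaker assumptions than those of [2]. The printed statement follows whenever $\eta=0$, and it fails otherwise.

The tools are classical. Duhamel's formula is the usual starting point of semigroup perturbation theory, and Massey [8] applied operator methods to the time-dependent $M/M/1$ queue. Series expansions for perturbed countable Markov chains are developed by Altman *et al.* [1] and Heidergott *et al.* [7]. The generator absorbed at $0$ and its decay rate $(\sqrt\mu-\sqrt\lambda)^2$ are used in [6]. Our contribution is the resulting short computation, its comparison with [2], and the correction.

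Section 2 presents the model and the theorem. Section 3 treats the mean bit rate and gives the counterexample, and Section 4 concludes. The Appendix contains the complete proof.

## 2 Model description

Let $0<\lambda<\mu$, $\rho=\lambda/\mu$ and $\delta=\mu-\lambda$. The environment $(X(t))$ is a jointly measurable stationary process, and $p$ is a measurable function with $M=\sup|p|<\infty$. We write
$$q(t)=p(X(t)),\qquad q^\pm(t)=\max(\pm q(t),0),\qquad \bar p=\mathbb E[q(0)].$$

Let $\varepsilon\ge0$ satisfy $\lambda+\varepsilon M<\mu$. Given $X$, the perturbed queue $L^\varepsilon$ starts from $1$, jumps up at rate $\lambda$ and jumps down at rate $\mu+\varepsilon q(t)$. Only the first busy period matters, so **all queues are stopped when they reach $0$**. The length and the area of the busy period are
$$B^\varepsilon=\inf\{t:L^\varepsilon(t)=0\},\qquad \mathcal A^\varepsilon=\int_0^\infty L^\varepsilon(t)\,dt .$$
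For $\varepsilon=0$ we drop the superscript and speak of the standard queue. It is independent of $X$.

For $u\geq0$, the standard queue enters through the functions
$$\varphi(u)=\mathbb E\big[(B-u)^+\big],\qquad \psi(u)=\tfrac12\,\mathbb E\big[((B-u)^+)^2\big],\qquad K(u)=\frac\rho\delta\,\varphi(u)+(1-\rho)\,\psi(u).$$
The environment enters through
$$R(u)=\mathbb E[q(0)q(u)],\qquad R_{\sigma\tau}(u)=\mathbb E[q^\sigma(0)q^\tau(u)],\quad \sigma,\tau\in\{+,-\}.$$

**Theorem 1.** *Under the above assumptions, as $\varepsilon\to0$,*
$$\mathbb E(\mathcal A^\varepsilon)=\mathbb E(\mathcal A)-\varepsilon\,\frac{\bar p\,(\lambda+\mu)}{(\mu-\lambda)^3}+\varepsilon^2\int_0^\infty K(u)R(u)\,du+O(\varepsilon^3),\tag{1}$$
*where $\mathbb E(\mathcal A)=\mu/\delta^2$ and the implied constant depends only on $\lambda,\mu,M$. Moreover, the coefficients $a_+,a_-,a_\pm$ of [2], recalled in Section A.3, satisfy*
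$$\int_0^\infty K(u)R(u)\,du=-(a_++a_-+a_\pm-\eta),\tag{2}$$
*where*
$$\eta=\rho\int_0^\infty u\,\varphi(u)\,\big(R_{-+}(u)-R_{+-}(u)\big)\,du .\tag{3}$$

Theorem 1 of [2] asserts that the coefficient of $\varepsilon^2$ is $-(a_++a_-+a_\pm)$. It therefore holds if and only if $\eta=0$. This covers every $p$ of constant sign, since then $R_{-+}=R_{+-}=0$. It also covers every reversible environment, since then $R_{-+}=R_{+-}$.

## 3 Applications

### 3.1 Mean bit rate

Following [2], we measure the mean bit rate of a transfer by $d_\varepsilon=\mathbb E(B^\varepsilon)/\mathbb E(\mathcal A^\varepsilon)$. Its RSR approximation is $\hat d_\varepsilon=1-\lambda/(\mu+\varepsilon\bar p)$. The next formula is stated in [2] for $p\ge0$. Here $p$ may change sign.

**Proposition 2.** *Under the assumptions of Section 2, with $C(u)=R(u)-\bar p^{\,2}$,*
$$d_\varepsilon-\hat d_\varepsilon=-\varepsilon^2(1-\rho)^3\int_0^\infty C(u)\big(\delta\psi(u)-\varphi(u)\big)\,du+O(\varepsilon^3).$$
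*If $C\ge0$, the coefficient of $\varepsilon^2$ is nonpositive.*

*Proof.* The argument for (1) also gives the expansion (A.8) of $\mathbb E(B^\varepsilon)$. The quantity $\hat d_\varepsilon$ is the ratio $d_\varepsilon$ for the constant perturbation $\bar p$. Passing from $\bar p$ to $p$ adds $\varepsilon^2\int C\varphi/\mu$ to the numerator and $\varepsilon^2\int CK$ to the denominator, up to $O(\varepsilon^3)$. At $\varepsilon=0$ the numerator and denominator are $1/\delta$ and $\mu/\delta^2$. Hence
$$d_\varepsilon-\hat d_\varepsilon=\varepsilon^2\,\frac{\delta^2}{\mu}\int_0^\infty C(u)\Big(\frac{\varphi(u)}\mu-(1-\rho)K(u)\Big)du+O(\varepsilon^3).$$
Substituting the definition of $K$ gives the formula. Finally, $\delta\psi\ge\varphi$ by (A.5). ∎

### 3.2 A non-reversible environment

**Proposition 3.** *Let $X$ be the stationary Markov chain on $\mathbb Z/3\mathbb Z$ that jumps from $x$ to $x+1$ at rate $\alpha$. Let $p(0)=-1$, $p(1)=1$ and $p(2)=0$. Then $\eta>0$ for all sufficiently large $\alpha$.*

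*Proof.* If $Y$ is a Poisson variable with mean $v=\alpha u$, then
$$R_{-+}(u)-R_{+-}(u)=\tfrac13\big[\mathbb P(Y\equiv1\bmod 3)-\mathbb P(Y\equiv2\bmod 3)\big]=r(v),$$
where $r(v)=\frac{2}{3\sqrt3}\,e^{-3v/2}\sin(\sqrt3\,v/2)$. One has $\int_0^\infty v\,r(v)\,dv=1/9$. The function $\varphi$ is bounded and continuous, with $\varphi(0)=1/\delta$. By dominated convergence, as $\alpha\to\infty$,
$$\alpha^2\eta=\rho\int_0^\infty v\,\varphi(v/\alpha)\,r(v)\,dv\longrightarrow\frac{\rho}{9\delta}>0.\qquad∎$$

This environment is an ergodic Markov chain and meets all the assumptions of [2], so the correction in (2) cannot be omitted.

## 4 Conclusion

For a bounded perturbation in a stationary environment, the second order term of the mean area depends on the environment only through the autocorrelation $R$. Positive and negative perturbations have the same kernel $K$, and the three coefficients of [2], once corrected, are the pieces of a single integral. The proof relies on exponential transfer sizes, and we have not considered other distributions.

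## A Appendix: Proof of Theorem 1

Sections A.1 and A.2 prove the expansion (1). Section A.3 is needed only for the comparison (2).

Put $z=\rho^{-1/2}$ and $\gamma=(\sqrt\mu-\sqrt\lambda)^2$, and assume $\varepsilon M\le\gamma/2$. We work in the Banach space of functions $f$ on $\{0,1,2,\dots\}$ such that
$$f(0)=0,\qquad \|f\|=\sup_n z^{-n}|f(n)|<\infty .$$
It contains $\ell(n)=n$ and $e(n)=\mathbf 1_{\{n\ge1\}}$. On this space, define bounded operators by
$$\nabla f(n)=f(n)-f(n-1),\qquad Qf(n)=\lambda\nabla f(n+1)-\mu\nabla f(n),\qquad n\ge1 .$$
Note that $\|\nabla f\|\le2\|f\|$. Given $X$, the generator of $L^\varepsilon$ at time $t$ is $Q-\varepsilon q(t)\nabla$. Finally, set
$$P_tf(n)=\mathbb E[f(L(t))\mid L(0)=n],\qquad \pi_tf=\mathbb E[f(L^\varepsilon(t))\mid X].$$

### A.1 First order term

**Lemma 4.** *For every $f$ in the space and every $t\geq 0$,*
$$\|P_tf\|\le e^{-\gamma t}\|f\|,\qquad |\pi_tf|\le z\,e^{-\gamma t/2}\|f\|,\tag{A.1}$$
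$$\pi_tf=P_tf(1)-\varepsilon\int_0^tq(s)\,\pi_s\nabla P_{t-s}f\,ds.\tag{A.2}$$

*Proof.* Fix the path of $X$. Until it reaches $0$, the queue started from $n$ coincides with the walk $W(t)=n+N_1(t)-N_2(t)$. Here $N_1$ and $N_2$ are independent Poisson processes with intensities $\lambda$ and $\mu+\varepsilon q(t)$. Hence $|f(L^\varepsilon(t))|\le\|f\|z^{W(t)}$, and
$$\mathbb E\big[z^{W(t)}\mid X\big]=z^n\exp\Big(-\gamma t-\varepsilon(1-z^{-1})\int_0^tq(s)\,ds\Big)\le z^ne^{-(\gamma-\varepsilon M)t}.$$
This gives both bounds in (A.1).

Kolmogorov's forward equation
$$\pi_tf=f(1)+\int_0^t\pi_s\big(Q-\varepsilon q(s)\nabla\big)f\,ds$$
holds for finitely supported $f$. By (A.1) and dominated convergence, it holds on the whole space. The same equation for $\varepsilon=0$ and any initial state gives $P_t=e^{tQ}$. Thus $s\mapsto\pi_sP_{t-s}f$ is Lipschitz, with derivative $-\varepsilon q(s)\pi_s\nabla P_{t-s}f$ almost everywhere. Integrating over $[0,t]$ yields (A.2). ∎

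The bounds (A.1) justify all exchanges of integrals below. They also show that $B$ has an exponentially decaying tail.

Let $m(n)$ be the mean time that $L$ spends in state $n\geq1$, and write
$$mf=\sum_{n\ge1}m(n)f(n)=\int_0^\infty P_tf(1)\,dt .$$

**Lemma 5.** *For every $f$ in the space and every $u\ge0$,*
$$m(n)=\rho^{n-1}/\mu,\qquad m\nabla f=(1-\rho)\,mf,\tag{A.3}$$
$$g:=\nabla\int_0^\infty P_t\ell\,dt=\frac1\delta\,\ell+\frac\lambda{\delta^2}\,e,\tag{A.4}$$
$$mP_ue=\varphi(u),\qquad mP_u\ell=\delta\psi(u).\tag{A.5}$$

*Proof.* A busy period contains one jump from $1$ to $0$, and as many jumps from $n+1$ to $n$ as from $n$ to $n+1$ for $n\geq1$. Taking means gives $\mu m(1)=1$ and $\mu m(n+1)=\lambda m(n)$. Summation by parts completes (A.3). In particular, $\mathbb E(B)=me=1/\delta$ and $\mathbb E(\mathcal A)=m\ell=\mu/\delta^2$.

A descent from $n$ to $n-1$ is a standard busy period raised by $n-1$. The mean time to empty from $n$ is therefore $n/\delta$. Also, $g(n)$ is the mean area during this descent, which is $\mu/\delta^2+(n-1)/\delta$. This is (A.4).

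Finally, $mP_uf=\int_u^\infty\mathbb E f(L(t))\,dt$. We have $\mathbb E\,e(L(t))=\mathbb P(B>t)$, and the Markov property gives $\mathbb E\,L(t)=\delta\,\mathbb E[(B-t)^+]$. This proves (A.5). ∎

Take $f=\ell$ in (A.2) and integrate over $t$. We obtain the exact identity
$$\mathbb E(\mathcal A^\varepsilon\mid X)=\mathbb E(\mathcal A)-\varepsilon\int_0^\infty q(t)\,\pi_tg\,dt.\tag{A.6}$$
The first order term comes from replacing $\pi_tg$ by $P_tg(1)$. Its expectation is
$$-\varepsilon\,\bar p\;mg=-\varepsilon\,\bar p\,\frac{\lambda+\mu}{\delta^3}.$$

### A.2 Second order term

By (A.2) with $f=g$, the part of (A.6) that remains after this replacement is exactly
$$\varepsilon^2\int_0^\infty\!\!\int_0^\infty q(s)\,q(s+u)\,\pi_s\nabla P_ug\;ds\,du .$$
By (A.1) and (A.2), every $h$ in the space satisfies
$$|\pi_sh-P_sh(1)|\le2\varepsilon Mz\,s\,e^{-\gamma s/2}\|h\|.$$
Apply this to $h=\nabla P_ug$, for which $\|h\|\le2e^{-\gamma u}\|g\|$. Replacing $\pi_sh$ by $P_sh(1)$ in the double integral then causes an error of at most $16z\|g\|(\varepsilon M/\gamma)^3$.

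After this replacement, the only random factor is $q(s)q(s+u)$, whose mean is $R(u)$. Integrating over $s$, we find that the coefficient of $\varepsilon^2$ is $\int_0^\infty R(u)\,m\nabla P_ug\,du$. By Lemma 5,
$$m\nabla P_ug=(1-\rho)\,mP_ug=(1-\rho)\Big(\psi(u)+\frac\lambda{\delta^2}\varphi(u)\Big)=K(u).\tag{A.7}$$
This proves (1). ∎

If $\ell$ is replaced by $e$, then $g$ becomes $e/\delta$, and the same lines give
$$\mathbb E(B^\varepsilon)=\frac1\delta-\varepsilon\frac{\bar p}{\delta^2}+\frac{\varepsilon^2}\mu\int_0^\infty\varphi(u)R(u)\,du+O(\varepsilon^3).\tag{A.8}$$

### A.3 The coefficients $a_+$, $a_-$ and $a_\pm$

We first recall the definitions in [2, Proposition 8]. Let $D_1<\dots<D_N=B$ be the departure times of $L$. Let $L'$, with $B'$ and $D'_1,\dots,D'_{N'}$, be an independent copy. Then
$$a_+=-\frac\rho\delta\,\mathbb E\int_0^B(B-u)R_{++}(u)\,du-\frac{1-\rho}2\,\mathbb E\int_0^B(B-u)^2R_{++}(u)\,du,$$
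$$a_-=-\frac1{\mu^2\delta}\,\mathbb E\sum_{1\le i<j\le N}q^-(D_i)q^-(D_j)-\frac1{\mu^2}\,\mathbb E\sum_{i=1}^N\sum_{j=1}^{N'}q^-(D_i)q^-(B+D'_j)\Big(\frac\mu{\delta^2}+B'-D'_j\Big),$$
and $a_\pm=T_1+T_2-T_3$, where
$$T_1=\frac1\mu\,\mathbb E\sum_{i=1}^N\int_0^Bq^-(D_i)q^+(s)\Big(\frac\mu{\delta^2}+B-D_i\Big)ds,$$
$$T_2=\frac1\mu\,\mathbb E\sum_{i=1}^N\int_0^{B'}q^-(D_i)q^+(B+s)\Big(\frac\lambda{\delta^2}+B'-s\Big)ds,$$
$$T_3=\frac1\mu\,\mathbb E\sum_{i=1}^H\sum_{k=1}^{N_i}\int_0^{A_i}q^-(D^i_k)q^+(s)\Big(\frac\lambda{\delta^2}+A_i-s\Big)ds .$$

The term $T_3$ refers to the decomposition of a busy period into its excursions above level $1$:
$$B\overset{d}{=}E_0+\sum_{k=1}^H(E_k+B^k).$$
Here $\mathbb P(H\ge i)=(\lambda/(\lambda+\mu))^i$, the $E_k$ are exponential with parameter $\lambda+\mu$, and the $B^k$ are the lengths of standard busy periods. All these objects are independent of each other and of $X$. The $i$-th of these busy periods has departure times $D^i_1,\dots,D^i_{N_i}$, measured from its own start, and
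$$A_i=B^i+E_0+\sum_{k=i+1}^H(E_k+B^k).$$

To evaluate these expressions, put $L^*(t)=L(t)+1$ for $t<B$ and $L^*(t)=L'(t-B)$ for $t\ge B$. This is a standard queue started from $2$, which empties at time $B^*=B+B'$. We use its natural filtration and two standard facts.

- **(F1)** Departures have intensity $\mu$ while the queue is nonempty. Thus, for a nonnegative predictable process $Z$, the mean of the sum of $Z(t)$ over the departure times of $L^*$ is $\mu\,\mathbb E\int_0^{B^*}Z(t)\,dt$. This is the compensation formula [4, Chapter II].
- **(F2)** Given the past at a stopping time $\tau\le B^*$, the mean of $B^*-\tau$ is $L^*(\tau)/\delta$. Hence, on $\{\tau<B^*\}$, the conditional mean of $\lambda/\delta^2+B^*-\tau$ is $g(L^*(\tau))$.

**Lemma 6.** *For nonnegative $f$ in the space and $u\ge0$,*
$$\frac1\mu\,\mathbb E\sum_{i=1}^Nf(L^*(D_i+u))=\frac1\mu\,\mathbb E\sum_{i=1}^N\mathbf 1_{\{D_i>u\}}f(L^*(D_i))=mP_uf,\tag{A.9}$$
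$$\frac1\mu\,\mathbb E\sum_{i=1}^Nf(L(D_i+u))=\rho\,mP_uf.\tag{A.10}$$

*Proof.* Since $L^*(D_i)=L(D_i-)=L(D_i)+1$, (F1) gives
$$\frac1\mu\,\mathbb E\sum_{i=1}^NF(D_i,L^*(D_i))=\mathbb E\int_0^BF(t,L(t))\,dt$$
for measurable $F\ge0$. The choice $F(t,n)=\mathbf 1_{\{t>u\}}f(n)$ evaluates the second sum in (A.9). For the other two sums, apply the strong Markov property at $D_i$ and take $F(t,n)=P_uf(n)$ and $F(t,n)=P_uf(n-1)$, respectively. The factor $\rho$ in (A.10) comes from $m(n+1)=\rho\,m(n)$. ∎

**Proposition 7.** *With integrals over $(0,\infty)$,*
$$a_+=-\int KR_{++},\qquad a_-=-\int KR_{--},\qquad a_\pm=\int K\,(R_{-+}+R_{+-})+\eta .$$

*Proof.* The first equality is the definition of $K$. For the other two, the queue variables are independent of $X$, so each product of two values of $q^\pm$ may be replaced by the corresponding correlation.

*The coefficient $a_-$.* Its two sums together run over the pairs $(D_i,t)$ in which $t>D_i$ is a departure time of $L^*$. Apart from the factor $-\mu^{-2}R_{--}(t-D_i)$, the weight of a pair is $1/\delta$ if $t\le B$, and $\mu/\delta^2+B^*-t$ if $t>B$. By (A.4) and (F2), its conditional mean at time $t$ is $g(L^*(t-))-g(L(t-))$ in both cases. Then (F1) gives
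$$-a_-=\int_0^\infty R_{--}(u)\;\frac1\mu\,\mathbb E\sum_{i=1}^N\big[g(L^*(D_i+u))-g(L(D_i+u))\big]\,du .$$
By Lemma 6 and (A.7), the factor multiplying $R_{--}(u)$ is $(1-\rho)mP_ug=K(u)$.

*The coefficient $a_\pm$.* For a time $\theta=\theta(D_i,s)$, define
$$S[\theta]=\frac1\mu\,\mathbb E\sum_{i=1}^N\int_0^{B^*}q^-(D_i)q^+(s)\Big(\frac\lambda{\delta^2}+B^*-\theta\Big)ds,$$
and let $S=S[\max(D_i,s)]$. Split the integral defining $S$ into the parts $s=D_i+u$ and $s=D_i-u$. Then (F2) and (A.9) with $f=g$ give
$$S=\int_0^\infty mP_ug\;\big(R_{-+}(u)+R_{+-}(u)\big)\,du .$$

Since $\mu/\delta^2=\lambda/\delta^2+\mathbb E(B')$, we have $T_1+T_2=S[\theta]$ with $\theta=D_i$ for $s<B$ and $\theta=s$ for $s\ge B$. This weight differs from that of $S$ only when $D_i<s<B$, where it is larger by $u=s-D_i$. By (A.10) with $f=e$,
$$T_1+T_2=S+\rho\int_0^\infty u\,\varphi(u)R_{-+}(u)\,du .$$

Given $H\ge i$, the variable $H-i$ has the original law of $H$. So $A_i-B^i$ has the law of $B'$ and is independent of the $i$-th busy period. Since $\sum_{i\ge1}\mathbb P(H\ge i)=\rho$, it follows that $T_3=\rho\,S[s]$. The weight of $S[s]$ differs from that of $S$ only when $s<D_i$, where it is larger by $u=D_i-s$. By (A.9) with $f=e$,
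$$T_3=\rho S+\rho\int_0^\infty u\,\varphi(u)R_{+-}(u)\,du .$$

All these quantities are finite. Subtracting gives $a_\pm=(1-\rho)S+\eta$, and (A.7) completes the proof. ∎

Since $R=R_{++}+R_{--}-R_{-+}-R_{+-}$, Proposition 7 yields (2). Theorem 1 is proved. ∎

**Remark.** The proof also shows how to repair the formula for $a_\pm$ in its original form: the remaining time must be counted from the later of the two instants. Replace $B-D_i$ by $B-\max(D_i,s)$ in $T_1$, and $A_i-s$ by $A_i-\max(D^i_k,s)$ in $T_3$. Then $T_1+T_2-T_3$ becomes $(1-\rho)S=a_\pm-\eta$.
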